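# Trajectory Generation Under Unknown Disturbances Takes $e^{\Theta(\sqrt T)}$ Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a noise-free linear system, Cui, Huang, Yang and Zhang showed that $O(T)$ historical samples suffice to generate any number of length-$T$ trajectories with the distribution induced by a new control policy. We ask what this guarantee costs when the system is driven by i.i.d. disturbances of unknown distribution.

Generating a single trajectory to constant accuracy in total variation then takes $e^{\Theta(\sqrt T)}$ samples. This holds even for a stable scalar system whose coefficients are known to any fixed precision and whose disturbance density is within one percent of a Gaussian. For a batch of $Q$ trajectories the cost is $e^{\Theta(\min\{\sqrt{QT},\,T\})}$, and we determine the leading constant in the exponent. The lower bound covers all algorithms. It is attained by stitching historical segments at random times.

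## 1. Introduction

Reinforcement learning (RL) consumes a fresh batch of trajectories after every policy update. Cui et al. (2022) proposed to generate these batches from one historical trajectory, using the fundamental lemma of Willems et al. (2005). Their batches have the true distribution, so any RL method can use them. With $n$ states, $m$ inputs and horizon $T$, they need $(m+1)T-1+n$ samples for every batch size. In this noise-free setting, even the shortest identifying experiments are now known (Camlibel et al., 2024).

For stochastic systems, two approaches are available. The first uses linearity. Pan et al. (2023) extend the fundamental lemma when the disturbances are recorded. Li and Mo (2025) remove this requirement and prove convergence rates for a generator whose output is Gaussian given the data. The second approach replays data by rejection sampling and needs no noise model (Mandel et al., 2016). It requires repeated states or finitely many latent states (Tang et al., 2022), or else it must accept whole trajectories at a cost exponential in $T$. Exponential lower bounds are known for offline RL with function approximation (Wang et al., 2020), but they do not concern linear dynamics, which are easy to estimate. This leaves a question: *when the disturbance distribution is unknown, how much historical data does it take to generate trajectories of a linear system?*

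We find that the answer is superpolynomial and, for small batches, subexponential. To our knowledge, neither fact was known. The contributions are as follows.

1) Theorem 1 gives the logarithm of the required data length up to a factor $1+o(1)$, for every polynomial batch size. Both the linear dependence on the horizon and the independence of the batch size are lost.

2) Corollary 5 shows that the hard systems are generic in the sense of Baire. Theorem 9 shows what smoothness of the disturbance density buys: the cost grows polynomially with the roughness of the density until it reaches $e^{\Theta(\sqrt T)}$.

Several ingredients come from earlier work. Stitching appears in batch RL (Fonteneau et al., 2013) and, with random block lengths, in the bootstrap (Politis and Romano, 1994). That a change of measure costs the exponential of a relative entropy is made precise by Chatterjee and Diaconis (2018). That about $\sqrt N$ artificial samples can hide among $N$ real ones underlies the square-root law of steganography (Ker, 2007) and is related to sample amplification (Axelrod et al., 2020). Our hard densities are random sign perturbations as in Paninski (2008). Dedić et al. (2005) also use a random distribution to force an algorithm to reuse its samples.

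## 2. Preliminaries and problem formulation

### 2.1 Notations

We write $|\cdot|$ for the Euclidean or Frobenius norm and $[T]=\{0,\dots,T-1\}$. The standard Gaussian density on $\mathbb R^n$ is $\varphi$, and the scalar Gaussian distribution function is $\Phi$.

Limits are taken as $T\to\infty$, with the batch size $Q=Q(T)\ge1$ bounded by a polynomial. Constants $c,C$ and the terms $O(\cdot),o(\cdot)$ may depend on quantities declared fixed, but are uniform over the unknown system. A quantity is *negligible* if it is $O(T^{-p})$ for every $p$. We set $R=\log T$.

### 2.2 Problem formulation

Consider the system
$$x(t+1)=Ax(t)+Bu(t)+e(t),\qquad x(0)\sim\mathcal N(0,I_n),$$
where the $e(t)$ are i.i.d. with density $f$. Write $\Theta=[A\ B]$ and $z=[x;u]$. The policy $\pi_\theta$ applies $u(t)=\theta x(t)+w(t)$ with independent exploration noise $w(t)\sim\mathcal N(0,I_m)$.

Fix two known gains $\theta_d\ne\theta$. The historical data $(x_d,u_d)$ are one trajectory of $L$ transitions under $\pi_{\theta_d}$. The desired batch consists of $Q$ independent trajectories of $T$ transitions under $\pi_\theta$.

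The unknown pair $(\Theta,f)$ lies in a fixed class $\mathcal B\times\mathcal F_\delta$:

- $\mathcal B$ is a closed ball of positive, arbitrarily small radius. On it, $(A,B)$ is controllable and both $A+B\theta$ and $A+B\theta_d$ are Schur stable.
- $\mathcal F_\delta$, with $0<\delta<1$, is the set of densities with mean zero, covariance $I_n$ and $|f-\varphi|\le\delta\varphi$.

A *generator* is any randomized map from historical data to batches. Its *error* is the total variation distance between the law of its output and the law of the desired batch. The output law includes the randomness of the data, so our lower bounds also apply to guarantees conditional on the data. For fixed $\varepsilon\in(0,1)$, let $L^*(T,Q)$ be the least $L$ for which some generator has error at most $\varepsilon$ on the whole class.

### 2.3 Required length of historical data

The log-likelihood ratio of the two policies is
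$$\ell(z)=\tfrac12|u-\theta_dx|^2-\tfrac12|u-\theta x|^2 .$$
A *window* is a run of consecutive transitions, and its *score* is the sum of $\ell(z(t))$ over the window. Let $F=A+B\theta$ and $\Delta=\theta-\theta_d$. The long-run score per step under $\pi_\theta$ is
$$D(\Theta)=\tfrac12\operatorname{tr}(\Delta\Sigma\Delta^\top)>0,\qquad \Sigma=F\Sigma F^\top+BB^\top+I .$$
Define
$$D=\max_{\Theta\in\mathcal B}D(\Theta),\qquad \chi=\frac{\delta}{\sqrt{1-\delta^2}},\qquad \zeta=2\Phi^{-1}\Big(\frac{1+\varepsilon}2\Big).$$
Let $\Psi$ be the piecewise linear function through the points $(1/k^2,\,1/k)$, $k=1,2,\dots$, with $\Psi=1$ on $[1,\infty)$.

**Theorem 1.** *As $T\to\infty$,*
$$\log L^*(T,Q)=(1+o(1))\,D\,b^*,\qquad b^*:=T\,\Psi\Big(\frac{\chi^2Q}{\zeta^2T}\Big).$$
*In particular, $\log L^*\sim(D\chi/\zeta)\sqrt{QT}$ if $Q=o(T)$, and $\log L^*\sim DT$ if $Q\ge\zeta^2T/\chi^2$.*

For example, take a scalar system with $(A,B)$ near $(0,1)$, $\theta_d=0$ and $\theta=1/2$. Then $D$ is close to $1/3$, and one trajectory costs roughly $\exp(\chi\sqrt T/(3\zeta))$ samples. The noise-free algorithm needs $2T$.

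The theorem reflects a trade-off. A generator can copy a window of length $b$ from the data, but finding one typical of $\pi_\theta$ takes about $e^{Db}$ samples. It can also invent transitions, but too many of these are detectable. The length $b^*$ is the shortest it can afford.

To quantify this, for real $0<b\le T$ and $k=\lfloor T/b\rfloor$ put
$$V(T,b)=\frac{(2k+1)b-T}{k(k+1)} .$$
As a function of $b/T$, the ratio $V/T$ is the inverse of $\Psi$ on $(0,1]$. It interpolates the square function linearly. Hence $V(T,\cdot)$ is convex and tends to $0$ at $0$, so $V(T,b)/b$ is nondecreasing in $b$. Moreover,
$$\frac{b^2}T\le V(T,b)\le\Big(1+\frac1k\Big)^2\frac{b^2}T,\qquad V(T,b^*)=\min\Big\{T,\frac{\chi^2Q}{\zeta^2}\Big\}. \tag{1}$$
In particular, $b^*\ge c\sqrt T$. We also need three standard estimates, proved in Appendix A.1.

**Lemma 2.** *Fix $\gamma>0$.*

*(a) Under either policy, $\sup_t\mathbb P(|z(t)|>R)$ is negligible. This remains true if the independent $e(t)$ have different densities in $\mathcal F_\delta$.*

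*(b) Let $b\ge T^{1/4}$ and $j\le b$. Under $\pi_\theta$, from any initial state of norm at most $2R$, the score of the first $j$ transitions is within $\gamma b$ of $jD(\Theta)$ except with negligible probability.*

*(c) The least-squares estimate from the first $M\ge T$ historical transitions satisfies $|\hat\Theta-\Theta|\le M^{-1/4}$ with probability $1-o(1)$.*

## 3. Lower Bound for Trajectory Generation

In this section, we show that a generator with little data must invent a transition in every window of length $b$. We then detect these transitions with a weighted test.

### 3.1 Weights of invented transitions

Write $T=kb+r$ with $0\le r<b$, and define
$$a(t)=\begin{cases}1/(k+1),& (t\bmod b)<r,\\ 1/k,&\text{otherwise.}\end{cases} \tag{2}$$

**Lemma 3.** *Let $b\le T$ be a positive integer. Then $\sum_{t\in[T]}a(t)^2=V(T,b)$. If $J\subset[T]$ meets every interval of $b$ indices in $[T]$, then $J$ has a subset of at most $k+1$ indices whose weights $a(t)$ sum to at least one.*

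*Proof.* Residues below $r$ occur $k+1$ times and the others occur $k$ times. The sum of squares is therefore $r/(k+1)+(b-r)/k=V(T,b)$.

There are $k$ disjoint intervals of length $b$, so $|J|\ge k$. This suffices if all weights in $J$ equal $1/k$. Otherwise $J$ contains some $t=ib+s$ with $0\le s<r$. The intervals $[jb,(j+1)b)$ for $0\le j<i$ and $[r+jb,r+(j+1)b)$ for $i\le j<k$ are disjoint and avoid $t$. Thus $|J|\ge k+1$, and any $k+1$ indices suffice. ∎

### 3.2 Lower bound

We state the bound near an arbitrary density $f_0$. Theorem 1 needs only $f_0=\varphi$ and $\alpha=\delta$.

**Theorem 4.** *Fix $\gamma>0$ and a ball $\mathcal B_0\subset\mathcal B$ of positive radius on which $D(\Theta)\ge D_0$. Fix $f_0\in\mathcal F_\delta$ and $\alpha\in(0,1)$ such that both $(1\pm\alpha)f_0$ lie between $(1-\delta)\varphi$ and $(1+\delta)\varphi$. Suppose that $b\in[T^{1/4},T]$ is an integer and $\log L\le(D_0-2\gamma)b$. Then every generator has error at least*
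$$2\Phi(\kappa)-1-o(1),\qquad \kappa=\frac{\alpha}{2\sqrt{1-\alpha^2}}\sqrt{\frac Q{V(T,b)}},$$
*for some $\Theta\in\mathcal B_0$ and some $f\in\mathcal F_\delta$ with $|f-f_0|\le\alpha f_0$.*

The proof hides a fine pattern of signs in $f$. Real disturbances favor the sign $+1$. The generator can reproduce this bias only by reusing a historical disturbance almost exactly. Since it does not know $\Theta$ exactly, it can do so only by copying the whole transition.

*Proof.* **(i) A random system.** Partition $\mathbb R^n$ into cubes of side $h<1$, to be chosen after $T$, $L$ and the generator. Lyapunov's convexity theorem states that a finite nonatomic vector measure has convex range. It gives a function $\psi:\mathbb R^n\to\{\pm1\}$ such that $\int_{\mathcal C}\psi pf_0=0$ for every cube $\mathcal C$ and every polynomial $p$ of degree at most two. Draw independent fair signs $\sigma_{\mathcal C}$ and set
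$$s(e)=\sigma_{\mathcal C}\psi(e)\ \text{ for }e\in\mathcal C,\qquad f=(1+\alpha s)f_0 .$$
Then $f\in\mathcal F_\delta$ and $\int sf=\alpha$. Independently, draw $\Theta$ uniformly from $\mathcal B_0$.

**(ii) A test.** The *residual* of a transition $(z,x^+)$ is $x^+-\Theta z$. Denote the residuals of a batch by $e_q(t)$. Given $(\Theta,\sigma)$, a batch *passes* if:

- (T1) its residuals lie in distinct cubes;
- (T2) each of its windows of length $b$ has score at least $(D_0-\gamma)b$;
- (T3) $U:=\sum_{q,t}a(t)\,[s(e_q(t))-\alpha]\ge-\alpha Q/2$.

A true batch violates (T1) with probability at most $C(QT)^2h$, since $f$ is bounded. It violates (T2) with negligible probability, by Lemma 2(a,b) and a union bound. Its statistic $U$ is a sum of $QT$ independent centered terms with total variance $v=(1-\alpha^2)QV(T,b)$. The weights differ by at most a factor of two, and $\alpha Q/(2\sqrt v)=\kappa$. By the Berry–Esseen theorem, a true batch passes with probability at least
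$$\Phi(\kappa)-C(QT)^2h-o(1). \tag{3}$$

**(iii) The generated batch.** Let $W$ consist of $\Theta$, the historical data and the generated batch. Let $\mathbb P_0$ be the reference law under which the historical disturbances $e_d(i)$ have density $f_0$ and $\sigma$ is independent of $W$. The actual law of $(W,\sigma)$ has density
$$\prod_{i<L}\big(1+\alpha s(e_d(i))\big) \tag{4}$$
with respect to $\mathbb P_0$.

Call a generated transition *new* if the cube of its residual contains no historical disturbance. Let $\mathcal A$ be the event that the historical disturbances lie in distinct cubes, and that every generated window of length $b$ with score at least $(D_0-\gamma)b$ contains a new transition. This event depends only on $W$.

On $\mathcal A$, the density (4) averages to one over $\sigma$. Hence $\mathcal A$ has the same probability under both laws. Given $W\in\mathcal A$, the signs $\sigma_{\mathcal C}$ are independent. They have mean $\pm\alpha$ in cubes containing a historical disturbance and mean zero elsewhere.

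Fix $W\in\mathcal A$ whose batch satisfies (T1) and (T2). The signs in $U$ are then independent, with means at most $\alpha$. By Lemma 3, we can mark at most $k+1$ new transitions in each trajectory, of total weight at least one. Marked signs have mean zero. Raising every unmarked mean to $\alpha$ increases $U$ stochastically. The resulting sum has mean at most $-\alpha Q$, and its variance lies between $v$ and
$$v+Q(k+1)/k^2=v\,(1+O(1/b)),$$
where we used $V(T,b)\ge kb/(k+1)^2$. By Berry–Esseen, (T3) holds with conditional probability at most $\Phi(-\kappa)+o(1)$, uniformly in $\kappa$. Comparing with (3), the error averaged over $(\Theta,\sigma)$ is at least
$$2\Phi(\kappa)-1-\mathbb P_0(\mathcal A^c)-C(QT)^2h-o(1). \tag{5}$$

**(iv) The event $\mathcal A$ is likely.** Under $\mathbb P_0$, the law of $W$ does not depend on $h$. Almost surely, the historical states are distinct, and so are the historical disturbances.

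The conditional law of $\Theta$ given the data and the generated batch is its posterior given the data, which has a Lebesgue density. A generated transition $(z,x^+)$ has residual $e_d(i)$ exactly when
$$\Theta\,(z-z_d(i))=x^+-x_d(i+1).$$
If $z\ne z_d(i)$, this confines $\Theta$ to a null set. So, almost surely, equality of residuals implies $(z,x^+)=(z_d(i),x_d(i+1))$.

For each $W$, different residuals lie in different cubes once $h$ is small enough. A generated window with no new transition then consists of exact copies of historical transitions. These copies are consecutive in the data, because the historical states are distinct. Thus $\mathcal A$ can fail for arbitrarily small $h$ only if some historical window of length $b$ has score at least $(D_0-\gamma)b$.

The exponential of the score of a historical window is a likelihood ratio and has mean one. Fatou's lemma and Markov's inequality give
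$$\limsup_{h\to0}\mathbb P_0(\mathcal A^c)\le Le^{-(D_0-\gamma)b}\le e^{-\gamma b}.$$
Choose $h$ small enough in (5). Some $(\Theta,\sigma)$ has error at least the average. ∎

*Proof of the lower bound in Theorem 1.* Fix a small $\gamma>0$. Take $f_0=\varphi$, $\alpha=\delta$, $D_0=D-\gamma$ and $b=\lfloor(1-\gamma)b^*\rfloor$. A suitable $\mathcal B_0$ exists by continuity of $D(\Theta)$. By (1) and the monotonicity of $V/b$,
$$V(T,b)\le(1-\gamma)\chi^2Q/\zeta^2 .$$
Hence $\kappa\ge\zeta/(2\sqrt{1-\gamma})$, and the bound in Theorem 4 exceeds $\varepsilon$ for large $T$. Therefore $\log L^*>(D-3\gamma)b$. Let $\gamma\to0$. ∎

### 3.3 Fixed systems

The hard system in Theorem 4 changes with $T$. The next result removes this dependence.

**Corollary 5.** *Let $Q=1$, and take any sequence of generators with $\log L=o(\sqrt T)$. Equip $\mathcal F_\delta$ with the $L^1$ metric. The systems on which the error has limit superior one form a dense $G_\delta$ subset of $\mathcal B\times\mathcal F_\delta$.*

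*Proof.* The space is complete, since domination by $2\varphi$ preserves moments in $L^1$ limits. The law of a finite trajectory is continuous in $(\Theta,f)$ in total variation, because translation is continuous in $L^1$. Hence the set $\mathcal U_j$ of systems with error above $1-1/j$ at some horizon $T\ge j$ is open.

Mixing with $\varphi$ shows that $\bigcup_{\delta'<\delta}\mathcal F_{\delta'}$ is dense in $\mathcal F_\delta$. Every nonempty open set therefore contains a set
$$\mathcal B_0\times\{f\in\mathcal F_\delta:|f-f_0|\le\alpha f_0\}$$
as in Theorem 4. Choose $b\ge T^{1/4}$ with $\log L=o(b)$ and $b=o(\sqrt T)$. By (1), $\kappa\to\infty$, so this set meets $\mathcal U_j$. Thus each $\mathcal U_j$ is dense, and Baire's theorem applies. ∎

## 4. Trajectory Generation by Stitching

For $J\subset[T]$, let $P^J$ be the law of a trajectory under $\pi_\theta$ in which $e(t)$ has density $\varphi$ for $t\in J$ and density $f$ otherwise. We call the elements of $J$ *cuts*. A *gap* is a run of consecutive indices outside $J$. We first show that suitable random cuts are hard to detect, and then show how to sample from $P^J$.

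### 4.1 Placement of cuts

**Lemma 6.** *Fix $\gamma\in(0,1)$, and let $T^{1/4}\le b<T$ with $T$ large. There are a partition of $[T]$ into $O(T/b)$ intervals of length $O(b)$ and a random set $J$, independent across intervals, such that:*

*(a) every gap has length at most $(1+\gamma)b$;*

*(b) the marginals $\eta_t=\mathbb P(t\in J)$ satisfy $\sum_t\eta_t^2\le(1+\gamma/2)/V(T,b)$;*

*(c) each interval contains at most $C$ cuts, and $\mathbb P(S\subset J)\le(C/b)^{|S|}$ for every subset $S$ of an interval.*

*Proof.* We first place cuts in a single interval $[0,H)$ with integer $H>b$. Define $a(t)$ by (2) for real $t$, with $H$ in place of $T$. Then $\int_0^ba=\int_0^Ha^2=V(H,b)$.

Draw a phase $p\in[0,b)$ with density $a/V(H,b)$, and take the points $p,p+b,\dots$ below $H$. Their intensity is $a/V(H,b)$, whose squared $L^2$ norm is $1/V(H,b)$. Shift each point by an independent uniform variable on $[0,\gamma b]$, discard those that leave $[0,H)$, and round down. Convolution with a probability density and averaging over unit intervals both contract $L^2$. So the squared marginals sum to at most $1/V(H,b)$.

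The first shifted point is below $(1+\gamma)b$, and consecutive shifted points are at most $(1+\gamma)b$ apart. The last unshifted point is at least $H-b$. If it is discarded after shifting, it was at least $H-\gamma b$. In that case its predecessor is retained and is at least $H-(1+\gamma)b$, or there is no predecessor and $H<(1+\gamma)b$. This proves (a) within the interval.

Let $K$ be a large constant. If $T\le2Kb$, use one interval, which gives (a) and (b). Otherwise, split $[T]$ into intervals with lengths $H\in[Kb,3Kb]$ and apply the construction independently in each. Add two independent cuts to each interval, uniform on its first and on its last $\lfloor b/2\rfloor$ indices. These preserve (a) across boundaries. By (1), the Euclidean norm of the marginals on an interval is at most
$$\frac{\sqrt H}b+\frac3{\sqrt b}\le\Big(1+\frac3{\sqrt K}\Big)\frac{\sqrt H}b .$$
Summing the squares and using (1) again gives
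$$\sum_t\eta_t^2\le\frac{(1+3/\sqrt K)^2(1+1/K)^2}{V(T,b)} .$$
This proves (b) for large $K$.

Finally, an interval has at most $3K+3$ points. Given the phase, they are independent, and each lands on a specified index with probability at most $3/(\gamma b)$. A union bound over assignments of points to the elements of $S$ proves (c). ∎

**Lemma 7.** *Let $J_1,\dots,J_Q$ be independent sets from Lemma 6, and suppose $Q=O(V(T,b))$. The total variation distance between the mixture $\mathbb E\bigotimes_qP^{J_q}$ and the true batch law is at most*
$$2\Phi\bigg(\frac\chi2\sqrt{\frac{(1+\gamma/2)\,Q}{V(T,b)}}\bigg)-1+o(1).$$

*Proof.* Write $f=(1+\delta s)\varphi$, where $|s|\le1$ and $\int s\varphi=0$. A disturbance can be sampled by drawing a sign $\omega$ and then drawing from $(1+\omega s)\varphi$. A sign of mean $\delta$ yields $f$, and a fair sign yields $\varphi$. By data processing, it suffices to compare the two arrays of signs.

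Take expectations under the true law, in which the signs are i.i.d. with mean $\delta$. The likelihood ratio of a fair sign is $1+\xi:=1/(1+\delta\omega)$. Here $\xi$ is bounded, $\mathbb E\xi=0$ and $\mathbb E\xi^2=\chi^2$. On one interval $I$, the mixture has likelihood ratio
$$Z=\mathbb E_J\prod_{t\in J\cap I}(1+\xi_t)=\sum_{S\subset I}\mathbb P(S\subset J)\prod_{t\in S}\xi_t .$$
Independent cuts with the same marginals would give $Z'=\prod_{t\in I}(1+\eta_t\xi_t)$. The two expansions agree for $|S|\le1$. Orthogonality and Lemma 6(c) yield
$$\mathbb E(Z-Z')^2\le\sum_{j\ge2}\frac1{j!}\Big(\frac{C^2\chi^2|I|}{b^2}\Big)^j=O(b^{-2}).$$
Since $Z\ge2^{-C}$, the squared Hellinger distance on $I$ is also $O(b^{-2})$. By (1), the batch has $O(QT/b)=O(b)$ intervals. Squared Hellinger distance is subadditive over products, so replacing every $Z$ by $Z'$ changes the law by $o(1)$ in total variation.

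After this replacement, the log-likelihood ratio is $Y=\sum_{q,t}\log(1+\eta_t\xi_{q,t})$. The number $v=\chi^2Q\sum_t\eta_t^2$ is bounded, and $\max_t\eta_t=O(1/b)$. Taylor expansion and Chebyshev's inequality give
$$Y=\sum_{q,t}\eta_t\xi_{q,t}-\frac v2+o_{\mathbb P}(1).$$
Along any subsequence with $v\to v_0$, the Lindeberg theorem gives $Y\Rightarrow\mathcal N(-v_0/2,v_0)$. The total variation distance $\mathbb E(1-e^Y)_+$ then tends to $2\Phi(\sqrt{v_0}/2)-1$. Lemma 6(b) completes the proof. ∎

### 4.2 Algorithm

Suppose all gaps have length at most $b$. Algorithm 1 fills each gap with a historical segment found by rejection sampling. The unknown density $f$ cancels from the acceptance ratio.

Partition $\mathbb R^n$ into cubes of side $\rho=e^{-R^3}$, and let $\Gamma=e^{(D+\gamma)b}$. Use the first $(QT)^8$ historical transitions to compute $\hat\Theta$. Divide the rest into $Q(T+1)$ *sections*, each with $M$ *blocks* of $n+T$ transitions. The number $M$ is specified in the proof below. A block is *usable* if its first state has norm at most $R$.

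> **Algorithm 1: Trajectory generation with given cuts**
>
> **Function** `Segment`$(y,j)$:
> 1. Scan the usable blocks of the next section in order.
> 2. If the state after $n$ steps lies in the cube containing $y$, compute the score $\mathsf S$ of the following $j$ transitions. Accept with probability $\min\{1,e^{\mathsf S}/\Gamma\}$.
> 3. At the first acceptance, return that state and those $j$ transitions. If there is none, return an arbitrary segment.
>
> **For** $q=1,\dots,Q$:
> 1. Draw $y\sim\mathcal N(0,I)$. Start with `Segment`$(y,j)$, where $j\ge0$ is the number of transitions before the first cut of $J_q$ or the end.
> 2. At each cut $t$, draw $u(t)$ from $\pi_\theta(\cdot\mid x(t))$ and $y\sim\mathcal N(\hat\Theta z(t),I)$. Continue from time $t+1$ with `Segment`$(y,j)$, where $j$ reaches the next cut or the end.

**Theorem 8.** *Fix $\gamma>0$ and let $b\ge T^{1/4}$. For large $T$, Algorithm 1 can be run with $\log L\le(D+2\gamma)b$. Its output law is then within $o(1)$ of $\bigotimes_qP^{J_q}$ in total variation, uniformly over sets $J_q$ with gaps of length at most $b$.*

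*Proof.* We first analyze one call of `Segment` whose cube $\mathcal C$ meets the ball of radius $R$. Its *ideal output* is a uniform point of $\mathcal C$ followed by $j$ true transitions under $\pi_\theta$.

Let $g(\cdot\mid x)$ be the density of $x_d(t+n)$ given $x_d(t)=x$. The exploration noise contributes an independent Gaussian summand to $x_d(t+n)$. Its covariance is the controllability Gramian of $(A+B\theta_d,B)$, which is uniformly positive definite on $\mathcal B$. The disturbance summand has norm at most $C$ with probability at least $1/2$. Hence $g(\cdot\mid x)$ is $C$-Lipschitz, and $g(x'\mid x)\ge e^{-CR^2}$ for $|x|,|x'|\le2R$. Its relative variation over $\mathcal C$ is at most $C\rho e^{CR^2}$, which is negligible.

Condition on the history up to the first state $x$ of a usable block. Let $p_\theta(\tau\mid x')$ denote the density of $j$ transitions from $x'$ under $\pi_\theta$. Since $p_\theta/p_{\theta_d}=e^{\mathsf S}$, the subprobability density of accepting $(x',\tau)$ is
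$$\Gamma^{-1}\,g(x'\mid x)\,\mathbf 1_{\mathcal C}(x')\,\min\{p_\theta(\tau\mid x'),\ \Gamma p_{\theta_d}(\tau\mid x')\}.$$
By Lemma 2(b), the minimum removes negligible mass from $p_\theta(\cdot\mid x')$. So an accepted segment is within negligible distance of the ideal output, whatever the preceding history. Each usable block is accepted with conditional probability at least
$$p_0=\tfrac12\rho^ne^{-CR^2}/\Gamma .$$

Set $M=\lceil T/p_0\rceil$. By Lemma 2(a) and Markov's inequality, a section has fewer than $M/2$ usable blocks with negligible probability. The probability of rejecting at least $M/2$ usable blocks in succession is at most $e^{-T/2}$. Failure of the call is therefore negligible. The total data length satisfies
$$\log L\le(D+\gamma)b+O(R^3)\le(D+2\gamma)b .$$

Next, consider the idealized algorithm in which every call returns its ideal output. Its law differs from $\bigotimes_qP^{J_q}$ only through the first state of each segment. Flattening a unit-covariance Gaussian on the cubes costs $O(\rho)$ in total variation, and using $\hat\Theta$ costs at most $|\hat\Theta-\Theta|\,|z(t)|$. By Lemma 2(a,c), the two laws can be coupled, segment by segment, to agree except with probability
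$$Q(T+1)\big(R\,(QT)^{-2}+O(\rho)\big)+o(1)=o(1).$$
In particular, with probability $1-o(1)$ every cube requested by the idealized algorithm meets the ball of radius $R$.

Finally, couple the actual and idealized algorithms call by call. There are at most $Q(T+1)$ calls, and each call with such a cube adds a negligible error. ∎

*Proof of the upper bound in Theorem 1.* Fix $\gamma\in(0,1)$ and put $b=(1+\gamma)b^*$. If $b\ge T$, use no cuts. Theorem 8 gives error $o(1)$.

If $b<T$, then (1) and the monotonicity of $V/b$ give $V(T,b)\ge(1+\gamma)\chi^2Q/\zeta^2$. Draw cuts by Lemma 6 and run Algorithm 1 with gap bound $(1+\gamma)b$. By Lemma 7 and Theorem 8, the error is at most
$$2\Phi\bigg(\frac\zeta2\sqrt{\frac{1+\gamma/2}{1+\gamma}}\bigg)-1+o(1),$$
which is below $\varepsilon$ for large $T$. In both cases, $\log L^*\le(D+2\gamma)(1+\gamma)^2b^*$. Let $\gamma\to0$. ∎

## 5. Trajectory Generation With Prior Knowledge

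If $\Theta$ is known exactly, the historical disturbances can be recovered and replayed, so $L=QT$ gives zero error. Replaying estimated disturbances also works when $f$ is insensitive to small shifts. The hard densities must therefore oscillate rapidly, and it is natural to ask how much a bound on this oscillation helps.

Let $L^*_\Lambda(T)$ be the required data length for $Q=1$ when the class is restricted to densities with
$$\|f(\cdot-y)-f\|_{L^1}\le\Lambda|y|\qquad\text{for all }y\in\mathbb R^n. \tag{6}$$

**Theorem 9.** *For all sufficiently large $T$ and $\Lambda$,*
$$c\,\min\{\sqrt T,\ \log\Lambda\}\le\log L^*_\Lambda(T)\le C\,\min\{\sqrt T,\ \log(\Lambda T)\}.$$

Thus every generator pays a power of $\Lambda$ until the cost reaches $e^{\Theta(\sqrt T)}$. The proof, in Appendix A.2, makes step (iv) of Theorem 4 quantitative.

## 6. Conclusions

We determined the exponent of the data length needed to generate trajectories of a linear system with an unknown disturbance distribution. One trajectory costs $e^{\Theta(\sqrt T)}$ samples. Once the batch size reaches $\zeta^2T/\chi^2$, rejection sampling of whole trajectories has the optimal exponent. The lower bounds also apply to output-feedback classes that include full state observation.

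These results concern the distributional guarantee that makes generated data valid for every RL method. They do not prevent efficient learning for a particular smooth cost. They show that an efficient stochastic version of the guarantee of Cui et al. (2022) needs further prior knowledge or a weaker notion of accuracy.

## Appendix

### A.1 Proof of Lemma 2

(a) By compactness of $\mathcal B$, the powers of both closed-loop matrices decay geometrically at a uniform rate. Since $f\le2\varphi$, the variables $|e(t)|$ have bounded sub-Gaussian norm. By the triangle inequality, so do the variables $|z(t)|$. Thus $\mathbb P(|z(t)|>R)\le Ce^{-cR^2}$.

(b) Let $G$ solve $G=F^\top GF+\frac12\Delta^\top\Delta$, so that $D(\Theta)=\operatorname{tr}(G(BB^\top+I))$. Under $\pi_\theta$ we have $\ell(z)=\frac12|\Delta x|^2+w^\top\Delta x$. Therefore
$$\ell(z(t))-D(\Theta)+x(t+1)^\top Gx(t+1)-x(t)^\top Gx(t)$$
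is a martingale difference sequence. Its terms, and the two quadratic boundary terms, have $L^p$ norm at most $C_pR^2$. By Burkholder's inequality, the score minus $jD(\Theta)$ has $L^p$ norm at most $C_pR^2\sqrt b$ for every $p\ge2$. The probability in question is at most $(C_pR^2/(\gamma\sqrt b))^p$ for every such $p$, so it is negligible.

(c) We have $z_d(t+1)=[I;\theta_d]\Theta z_d(t)+\nu(t)$, where the $\nu(t)=[e(t);\theta_de(t)+w(t+1)]$ are i.i.d. with a fixed positive definite covariance. Hence $\sum z_dz_d^\top$ dominates $\sum\nu\nu^\top$ plus cross terms. The cross terms and $\sum e_dz_d^\top$ are martingales with second moments $O(M)$. By Chebyshev's inequality, with probability $1-o(1)$,
$$\sum z_dz_d^\top\succeq cMI,\qquad \Big|\sum e_dz_d^\top\Big|\le cM^{3/4}.$$
The claim follows from $\hat\Theta-\Theta=(\sum e_dz_d^\top)(\sum z_dz_d^\top)^{-1}$. ∎

### A.2 Proof of Theorem 9

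**Upper bound.** Theorem 1 gives the bound $C\sqrt T$. For the other bound, compute $\hat\Theta$ from $M=\lceil\Lambda T\rceil^8$ transitions. Then use one fresh historical transition $i$ for each generated step, setting
$$x^+=\hat\Theta z+x_d(i+1)-\hat\Theta z_d(i)=\Theta z+e_d(i)+(\hat\Theta-\Theta)(z-z_d(i)).$$
Given the past, $e_d(i)$ has density $f$ and the last term is fixed. By (6) and Lemma 2(a,c), stepwise coupling gives error at most $2T\Lambda RM^{-1/4}+o(1)=o(1)$.

**Lower bound.** Use the proof of Theorem 4 with $Q=1$, $f_0=\varphi$, $\alpha=\delta$, $\mathcal B_0=\mathcal B$, $D_0=\min_{\mathcal B}D(\Theta)$ and $\gamma=D_0/4$. By (1), we can fix $c_1>0$ so that $b=\lfloor c_1\sqrt T\rfloor$ gives $2\Phi(\kappa)-1\ge(1+\varepsilon)/2$. Put $L=\lfloor e^{D_0b/2}\rfloor$ and $h=L^{-K}$, where $K\ge8$ is a constant. For large $T$ we have $L\ge T$.

We first choose $\psi$ so that (6) holds. By the theorem of Hobby and Rice (1965), any three integrable functions on an interval are orthogonal to some $\pm1$-valued function with at most three sign changes. Apply this on each grid interval of the first coordinate $e_1$, to the scalar Gaussian density multiplied by $1$, $e_1$ and $e_1^2$. Since $\varphi$ is a product, the resulting $\psi(e)=\psi(e_1)$ satisfies step (i). Along each axis, $s$ has $O(1/h)$ jumps per unit length. Summing the jumps against the Gaussian density shows that $f$ has variation $O(1/h)$. Hence (6) holds whenever $\Lambda\ge C/h$.

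It remains to bound $\mathbb P_0(\mathcal A^c)$. Let $C_1=1+\sqrt n+\max_{\mathcal B}|\Theta|$. With probability $1-O(L^2\sqrt h)-o(1)=1-o(1)$, the following hold:

- the historical disturbances lie in distinct cubes;
- the historical states are pairwise more than $C_1\sqrt h$ apart;
- $|z_d(i)|\le L$ for all $i$.

Say that a *false match* occurs if a generated transition $(z,x^+)$ has its residual in the cube of some $e_d(i)$ although $|z-z_d(i)|>\sqrt h$. For fixed data and output, this confines $\Theta$ to a union of $LT$ slabs of width $O(\sqrt h)$. Their prior probability is at most $p=CL^{2-K/2}$.

Under $\mathbb P_0$, the relative entropy between the data laws for $\Theta$ and $\Theta'$ is at most $CL|\Theta-\Theta'|^2$. Compare each data law with the uniform mixture over an $L^{-1/2}$-net of $\mathcal B$, as in Yang and Barron (1999). This bounds the mutual information $\mathcal I$ between $\Theta$ and the data by the logarithm of the net size plus $C$, which is $O(\log L)$. The output adds no information. By Fano's inequality, a false match has probability at most
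$$\frac{\mathcal I+\log2}{\log(1/p)}\le\frac CK,$$
with $C$ independent of $K$.

Suppose the three listed properties hold and there is no false match. Every generated transition that is not new then satisfies
$$|z-z_d(i)|\le\sqrt h,\qquad |x^+-x_d(i+1)|\le(C_1-1)\sqrt h$$
for some $i$. By separation of the historical states, consecutive such transitions have consecutive indices $i$. A generated window without new transitions therefore follows a historical window, and their scores differ by at most $CTL\sqrt h\le1$. As in step (iv),
$$\mathbb P_0(\mathcal A^c)\le e^{1-\gamma b}+C/K+o(1).$$

Fix $K$ so large that (5) exceeds $\varepsilon$ for large $T$. We obtain $\log L^*_\Lambda(T)\ge c\sqrt T$ whenever $\log\Lambda\ge C_2\sqrt T$, for a constant $C_2$. For smaller $\Lambda$, apply this at the horizon $\lfloor(\log\Lambda/C_2)^2\rfloor\le T$. Truncating a generated trajectory cannot increase its error, so $\log L^*_\Lambda(T)\ge c\log\Lambda$. ∎
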